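\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{oss}[teo]{Remark}
\newtheorem{es}[teo]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\title{Recovering the generations of a birth--and--growth process\\ from a single picture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the process $\Theta_n=(\Theta_{n-1}+G_n)\cup B_n$ in $\R^d$, $d\ge2$, with deterministic compact growth sets and independent stationary point nucleations that contain arbitrarily isolated nuclei. We show that the law of the last picture determines the number of steps, the accumulated growth sets up to translation, and the law of every generation, hidden parts included. This holds in three settings: smooth strictly convex growth; growth sets whose convex hulls are not polytopes, under a mixing condition; and arbitrary growth with Poisson nucleation, against all alternatives without fixed displacements between nuclei. With polytopes and non--Poisson nucleation it can fail. The third setting rests on a decomposition theorem of Raikov type. If the union of two independent stationary random closed sets is a Boolean model with convex grains, or with finitely many grain shapes ordered by Minkowski summation, then both sets are Boolean models. This theorem is false on the line, and false for general compact grains.
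\end{abstract}

\section*{Introduction}

In solidification and in related phase changes, crystals are born at random places and overlap as they grow. Aletti, Bongiorno and Capasso \cite{ABC1,ABC2} describe the transformed region by the recursion $\Theta_n=(\Theta_{n-1}+G_n)\cup B_n$, in which growth is a Minkowski sum and nucleation is a union. They point out that the nucleation is partly covered by older crystals, and that one would like to know its law, for instance whether it is a Boolean model. In \cite{ABC1} they estimate the maximal growth set and the hitting function of the latest nucleation from two consecutive pictures of the same specimen. The earlier picture is what tells old material from new.

When observation destroys the specimen, there is only one picture. Nonparametric inference from one picture has mostly been developed under a Poisson assumption (cf.\ \cite{Mol97,HLPW,HW,JJV}). For interacting germs there are parametric methods (e.g.\ \cite{DLS}) and descriptive tools such as the empty space hazard (cf.\ \cite{BG,LS}). These works do not address whether the superposed generations can be separated when their laws are unknown. Nor do they say whether a picture that is exactly Boolean may have been produced by generations that are not.

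This paper answers both questions for $d\ge 2$, deterministic growth sets, and independent stationary point nucleations with arbitrarily isolated nuclei. The answer to the first depends on the geometry of the growth. If the growth sets are smooth and strictly convex, the law of one picture determines the law of every generation. Under a mixing condition, it is enough that their convex hulls are not polytopes. For a constant convex growth set and at least two steps, this geometric condition is also necessary.

The second question is one of arithmetic of probability laws. By Raikov's theorem \cite{Rai}, the independent summands of a Poisson variable are Poisson, up to shifts. In a union of overlapping grains, however, the grains can be neither counted nor, in general, recognized. We prove nevertheless that every stationary independent factor of a stationary Boolean model with convex grains is Boolean. The same holds for the Boolean models produced by the recursion above, whatever the compact growth sets. No structure or regularity is asked of the factors. Thus Poisson nucleation restores uniqueness even for faceted or non--convex growth, provided that the alternative nucleations have no fixed displacements between their points.

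Several ingredients are classical. The identifiability of independent competing risks is due to Berman \cite{Ber}. Baddeley and Gill \cite{BG} treated contact distances as survival times, and Hug, Last, Pawlas and Weil \cite{HLPW} labelled a contact by the radius of the ball that is touched. Locating grains by their extreme points in a fixed direction is the idea of the tangent point method (see \cite{Mol97}). On the line, products of avoidance probabilities occur in the arithmetic of $p$--functions of Kendall \cite{Ken} and Davidson \cite{Dav}, and our one--dimensional counterexample belongs to that circle of ideas. Both counterexamples to the decomposition theorem use L\'evy's device of an exponent with a small negative part (see \cite{LO}). We are not aware of an earlier published theorem of Raikov type for overlapping grains.

Section \ref{sec:prel} collects notation and auxiliary facts. Section \ref{sec:model} states the two main theorems and shows why polytopes are exceptional. Section \ref{sec:ident} treats non--polytopal growth and derives an estimator from one picture. Section \ref{sec:raikov} proves the decomposition theorem and applies it to Poisson nucleation.

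\section{Preliminary results}\label{sec:prel}

Except in Example \ref{es:line}, $d\ge2$. We write $A+B$ for the Minkowski sum and $\check A=-A$. The support function of a compact set $Z$ is $h(Z,u)=\max_{z\in Z}\langle z,u\rangle$, with $h(\emptyset,u)=-\infty$. It is additive under Minkowski sums. A compact set is \emph{polytopal} if its convex hull is a polytope, and $A$ is a \emph{summand} of $A'$ if $A'=A+M$ for some non--empty compact $M$.

For a random closed set (RaCS) $X$ and a compact set $K$, put
$$
Q_X(K)=\prob(X\cap K=\emptyset),\qquad \psi_X(K)=-\log Q_X(K).
$$
The function $Q_X$ determines the law of $X$, and it is multiplicative under independent unions. A \emph{point process} is an a.s.\ locally finite RaCS. By Fubini's theorem, a stationary point process a.s.\ misses any given Lebesgue null set. Some events below are defined by an existential condition; they are projections of Borel sets, hence universally measurable.

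A \emph{grain measure} is a measure $\Lambda$ on the non--empty compact sets such that $\Lambda(C\cap K\ne\emptyset)<\infty$ for every compact $K$. The corresponding \emph{Boolean model} is the union of a Poisson process of intensity $\Lambda$, or any RaCS with that law; it has $\psi(K)=\Lambda(C\cap K\neq\emptyset)$. In the stationary case
\begin{equation}\label{eq:stat}
\Lambda=\iint \one(x+S\in\cdot)\,dx\,\gamma(dS)
\end{equation}
for a finite measure $\gamma$ (see \cite{SW}).

\begin{oss}\label{oss:facts}
We use the following known results.

(1) (Choquet's theorem; see \cite{Mat,SW}.) Let $\psi$ be a finite function on compact sets, continuous along decreasing sequences, with $\psi(\emptyset)=0$. Suppose that it is \emph{completely alternating}, that is,
$$
\sum_{J\subseteq\{1,\dots,m\}}(-1)^{|J|}\,\psi\Big(K_0\cup\bigcup_{j\in J}K_j\Big)\le0
$$
for all $m\ge1$ and all compact $K_0,\dots,K_m$. Then $\psi(K)=\Lambda(C\cap K\ne\emptyset)$ for a unique measure $\Lambda$ on the non--empty closed sets.

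(2) (Raikov's theorem; see \cite{Rai,LO}.) If the sum of two independent random variables with values in $\{0,1,2,\dots\}$ is Poisson, then both are Poisson. The parameter $0$ is allowed.

(3) (Competing risks; see \cite{Ber}.) Let $T,T'$ be independent, with values in $\R\cup\{+\infty\}$ and no atoms in $\R$. Put $U(t)=\prob(\min(T,T')>t)$ and $J(t)=\prob(T\le t,\,T<T')$. Since $dJ(t)=\prob(T'>t)\,\prob(T\in dt)$, we have
\begin{equation}\label{eq:risk}
-\log\prob(T>t)=\int_{-\infty}^t\frac{dJ}{U}\qquad\text{whenever }U(t)>0.
\end{equation}
\end{oss}

Call a function \emph{piecewise linear near $u$} if, on some neighbourhood of $u$, it is continuous and agrees at each point with one of finitely many linear functions.

\begin{pro}\label{pro:direction}
Let $G$ be non--empty, compact and not polytopal. There is a unit vector $u$ such that, for every convex $c:\R^d\to\R$, the function $h(G,\cdot)+c$ is not piecewise linear near $u$.
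\end{pro}
\begin{proof}
Suppose that $h(G,\cdot)+c$ is piecewise linear on an open ball. The hyperplanes on which two of the linear functions agree cut the ball into finitely many open convex cells. By continuity, $h(G,\cdot)+c$ is linear on each cell. Both terms being convex, $h(G,\cdot)$ is affine there, so it equals $\langle g,\cdot\rangle$, where $g\in G$ is its gradient. Hence $h(G,\cdot)=h(F,\cdot)$ on the ball for a finite $F\subseteq G$. If this happened near every unit vector, compactness of the sphere would give a finite $F\subseteq G$ with $\conv F=\conv G$.
\end{proof}

\begin{pro}\label{pro:generic}
Let $C$ and $A$ be non--empty compact sets, with $C$ convex. For almost every $x\in\R^d$ the following holds: if $(x+C)\cup A$ is convex, then $A\subseteq x+C$ or $x+C\subseteq\conv A$.
\end{pro}
\begin{proof}
A convex union is unchanged when $A$ is replaced by $\conv A$, so let $A$ be convex. Suppose that the union is convex and that neither inclusion holds. Then $h(x+C,\cdot)-h(A,\cdot)$ takes opposite signs at two linearly independent rational vectors. Project onto the plane they span. There are countably many such planes, so by Fubini's theorem it suffices to treat $d=2$.

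By continuity, $h(x+C,\theta)=h(A,\theta)$ for some unit vector $\theta$. Let $A_\theta$ and $C_\theta$ be the faces in direction $\theta$. The corresponding face of the union is connected and equals $(x+C_\theta)\cup A_\theta$. Hence $x\in A_\theta-C_\theta$. For all but countably many $\theta$ both faces are points. On those directions the map $\theta\mapsto A_\theta-C_\theta$ has variation at most the sum of the two perimeters, so its range has area zero. Each remaining direction contributes a segment. Thus $x$ lies in a null set.
\end{proof}

\section{A Birth--and--Growth process and its generations}\label{sec:model}

As in \cite{ABC1}, let $\Theta_0=B_0$ and $\Theta_k=(\Theta_{k-1}+G_k)\cup B_k$ for $1\le k\le n$. Only the \emph{picture} $Y=\Theta_n$ is observed. Solving the recursion gives
\begin{equation}\label{eq:gen}
Y=\bigcup_{k=0}^n X_k,\qquad X_k=B_k+S_k,\qquad S_k=G_{k+1}+\dots+G_n,\quad S_n=\{0\}.
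\end{equation}
We call $X_k$ the $k$--th \emph{generation}. A \emph{history} is a list $(n;G_1,\dots,G_n;B_0,\dots,B_n)$ that satisfies the following assumptions.
\begin{description}
\item[(A-1)] Each $G_k$ is a deterministic compact set containing $0$ and at least one other point.
\item[(A-2)] $B_0,\dots,B_n$ are independent stationary point processes.
\item[(A-3)] Almost surely, for every $k$ and $r>0$, some point of $B_k$ has no other point of $B_k$ within distance $r$.
\end{description}
For ergodic nucleations, (A-3) only asks that each of these events have positive probability. It prevents a generation from being empty or from covering the space. By stationarity, it also gives $Q_{B_k}(K)>0$ for every compact $K$.

The next two assumptions are used only where they are named.
\begin{description}
\item[(A-4)] For every $k$ and every compact $K$, we have $Q_{B_k}(K\cup L)/Q_{B_k}(L)\to Q_{B_k}(K)$ as $L$ varies over compact sets with $\dist(K,L)\to\infty$.
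\item[(A-5)] For every $k$ and $v\neq0$, almost surely no two points of $B_k$ differ by $v$.
\end{description}
The mixing condition (A-4) holds when the range of dependence is finite. Condition (A-5) holds when a pair correlation function exists.

\begin{defi}
Two histories, the second written with primes, are \emph{equivalent} if $n=n'$ and, for every $k$, the set $S_k'$ is a translate of $S_k$ and $X_k'$ has the law of $X_k$.
\end{defi}

The law of $X_k$ amounts to the void probabilities $Q_{B_k}(K+\check S_k)$. The law of $Y$ depends on $B_k$ only through these, so it contains no further information on $B_k$. Equivalent histories also have the same sets $\conv G_k$ up to translation, because $h(G_k,\cdot)=h(S_{k-1},\cdot)-h(S_k,\cdot)$.

\begin{teo}\label{teo:main}
Two histories whose pictures have the same law are equivalent in each of the following cases.
\begin{enumerate}
\item[(a)] All growth sets of both histories are strictly convex bodies with $C^1$ boundary.
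\item[(b)] No growth set of either history is polytopal, and both histories satisfy \emph{(A-4)}.
\item[(c)] The nucleations of the first history are Poisson processes, and the second history satisfies \emph{(A-5)}.
\end{enumerate}
\end{teo}

Case (c) follows from a description of all stationary independent decompositions of a Boolean model. Here the factors need not come from a history.

\begin{teo}\label{teo:raikov}
Let $Y$ be a stationary Boolean model in $\R^d$, $d\ge2$, with grain measure $\Lambda$. Assume that either
\begin{enumerate}
\item[(i)] the grains are convex, or
\item[(ii)] the grains are translates of compact sets $S_0,\dots,S_n$, where $S_k$ is a summand of $S_{k-1}$ for $1\le k\le n$.
\end{enumerate}
Let $Y_1,Y_2$ be independent stationary RaCS. Then $Y_1\cup Y_2$ has the law of $Y$ if and only if $Y_1$ and $Y_2$ are Boolean models whose grain measures add up to $\Lambda$.
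\end{teo}

In (i) the grains may have facets, empty interior and unbounded sizes. In (ii) they need not be connected, and a single arbitrary compact shape is allowed. As an application, consider a decomposition $Y=(X+G)\cup B$ in the sense of \cite{ABC1}, with $X+G$ and $B$ independent and stationary. If $Y$ is a Boolean model with convex grains, then so is the hidden nucleation $B$.

The following examples show that the hypotheses in Theorem \ref{teo:main} cannot simply be dropped.

\begin{es}\label{es:polytope}
Let $n\ge2$ and let all $G_k$ be equal to a polytope $G$. For $z\in G$, the set $z+(G-z)/3$ contains a relative neighbourhood of $z$ in $G$. Finitely many of these sets, with $z\in F$ say, cover $G$. By convexity, $\tau G=(\tau-1)F+G$ for $1\le\tau\le3$, and so
$$
\varrho G=(\varrho-m)F+mG\qquad\text{for } 2<\varrho<3,\ m=1,2 .
$$
Start from Poisson nucleations. Take an independent stationary Poisson process $\{x_i\}$ with independent marks $\varrho_i$, uniform on $(2,3)$. For $m=1$ or $m=2$, add the clusters $x_i+(\varrho_i-m)F$ to $B_{n-m}$. The two histories have finite range and satisfy (A-5). They have the same picture, but the laws of $X_{n-1}$ differ.
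\end{es}

\begin{es}
In the plane, let $n=2$ and let $G_1=G_2=G$ be the sum of the unit disc and the segment $[-1,1]\times\{0\}$. This body is smooth and not polytopal. For all $\xi,y\in\R$,
$$
\R\times[y-2,y+2]=\big((\xi+\Z)\times\{y\}\big)+2G=\big((\xi+\Z)\times\{y-1,y+1\}\big)+G .
$$
Start from Poisson nucleations, and take independent Poisson heights $y_i$ with independent shifts $\xi_i$, uniform on $[0,1]$. The resulting strips can be added to $X_0$ or to $X_1$. Hence (b) fails without (A-4), and (a) fails without strict convexity.
\end{es}

Theorem \ref{teo:main}(b) and Example \ref{es:polytope} give an exact criterion.

\begin{cor}
Fix $n\ge2$ and a compact convex set $G\supsetneq\{0\}$. Among the histories with $G_1=\dots=G_n=G$ that satisfy \emph{(A-4)} and \emph{(A-5)}, the law of the picture always determines the laws of the generations if and only if $G$ is not a polytope.
\end{cor}

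\section{Identification for non--polytopal growth}\label{sec:ident}

We first recover the sets $S_k$. Say that a closed set $Z$ contains an \emph{$r$--isolated copy} of $S$ if some translate of $S$ is contained in $Z$ and lies at distance at least $r$ from the rest of $Z$.

\begin{pro}\label{pro:shapes}
Suppose that the pictures of two histories have the same law and that no growth set of either is polytopal. Then $n=n'$, and $S'_k$ is a translate of $S_k$ for every $k$.
\end{pro}
\begin{proof}
By (A-1) and additivity of support functions, no translate of $S_l$ with $l<k$ is contained in $S_k$.

We claim that $S_k$ is not a finite union of sets $x_i+S_{l_i}$ with all $l_i>k$. Otherwise, comparing support functions gives $x_i\in\conv(G_{k+1}+\dots+G_{l_i})$. Hence there are $g_i\in\conv G_{k+1}$ with
$$
x_i+S_{l_i}\subseteq g_i+\conv S_{k+1}\subseteq\conv S_k .
$$
It follows that $\conv S_k=\conv\{g_i\}+\conv S_{k+1}$. Cancellation gives $\conv G_{k+1}=\conv\{g_i\}$, a contradiction.

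By (A-2) and (A-3), for every $r$ the picture contains an $r$--isolated copy of $S_k$ with positive probability. The same is then true of the second picture. Taking $r>\diam S'_0$, we see that $S_k$ is a finite union of translates of the sets $S'_j$. By symmetry, each of those is a finite union of translates of the sets $S_l$. By the first two paragraphs, one of the resulting pieces has $l=k$, and so it is all of $S_k$. The translate of $S'_j$ that contains this piece therefore equals $S_k$. By symmetry again, the two lists consist of the same sets up to translation. Both lists are strictly decreasing under inclusion up to translation, so they agree term by term.
\end{proof}

In the rest of this section we translate the $B'_k$ so that $S'_k=S_k$. The generations remain independent given that $Y$ misses a fixed compact set. We let an exploring set expand and regard the generations as competing risks for the first contact. What must be shown is that the cause of the contact can be read from $Y$.

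\begin{proof}[Proof of Theorem \ref{teo:main}(a)]
Let $K$ be compact and $a\in K$, and condition on $Y\cap K=\emptyset$. The distances $T_k=\dist(a,X_k)$ are positive and independent. They have no atoms, since $\{x:\dist(a,x+S_k)=r\}$ is a null set for $r>0$. So exactly one generation, say $X_k$, is nearest to $a$.

Let $p$ be a nearest point of $Y$ and $u=(a-p)/|a-p|$. For each $j$, let $A_j$ be the translate of $S_j$ whose unique support point in direction $u$ is $0$. Every grain through $p$ belongs to $X_k$ and has outer normal $u$ at $p$. Hence $Y$ coincides with $p+A_k$ near $p$.

This property determines $k$. Indeed, suppose that $A_j$ and $A_l$ coincide near $0$, with $j<l$. Support points in directions close to $u$ are close to $0$, so $h(A_j,\cdot)=h(A_l,\cdot)$ near $u$. Then $h(G_{j+1}+\dots+G_l,\cdot)$ is linear near $u$, and hence so is $h(G_l,\cdot)$. This gives a boundary point of $G_l$ with several outer unit normals, contrary to smoothness.

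By \eqref{eq:risk}, the conditional law of $T_k$ is therefore the same for both histories. If $D$ is a closed ball centred at $a$ that contains $K$, this says that
$$
Q_{X_k}(D)/Q_{X_k}(K)=Q_{X'_k}(D)/Q_{X'_k}(K).
$$
Compare with the case $K=\{a\}$ and use stationarity. We obtain a constant $c_k$ such that $Q_{X_k}(K)=c_kQ_{X'_k}(K)$ for all non--empty compact $K$. For a dense sequence $(a_i)$, inclusion--exclusion gives
$$
\prob(\{a_1,\dots,a_m\}\not\subseteq X_k)=c_k\,\prob(\{a_1,\dots,a_m\}\not\subseteq X'_k).
$$
By (A-3), both probabilities tend to $1$. Hence $c_k=1$.
\end{proof}

With facets or without convexity, a contact with a ball need not reveal its cause. We then use a hyperplane, swept in a suitable direction inside a vacant frame. For a fixed $D>0$, put
\begin{equation}\label{eq:frame}
W_R=[-R,R]^d,\qquad L_R=\{x: R\le |x|_\infty\le R+D\}.
\end{equation}
A set that is connected, or has diameter less than $D$, lies in the interior of $W_R$ as soon as it meets $W_R$ and misses $L_R$.

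\begin{proof}[Proof of Theorem \ref{teo:main}(b)]
Take $D>\diam S_0$. Fix $1\le k\le n$, and let $u$ be given by Proposition \ref{pro:direction} for $G_k$. Put $X^-=\bigcup_{j<k}X_j$ and $X^+=\bigcup_{j\ge k}X_j$.

Say that a non--empty compact set $Z$ has \emph{type $j$} if $h(Z,\cdot)-h(S_j,\cdot)$ is piecewise linear near $u$. Call it \emph{old} if it has some type $j<k$. An old set has no type $l\ge k$, because $h(S_j,\cdot)-h(S_l,\cdot)$ is the sum of $h(G_k,\cdot)$ and a convex function.

Let $K\subseteq W_R$ be compact, and condition on $E_K=\{Y\cap(K\cup L_R)=\emptyset\}$. Then $X_j\cap W_R=F_j+S_j$ for a finite $F_j\subseteq B_j$. The heights $h(X_j\cap W_R,u)$ are independent. They have no finite atoms, since $B_j$ a.s.\ misses any given hyperplane. If $Y\cap W_R\ne\emptyset$, there is thus a unique highest generation $j$, and $h(Y\cap W_R,\cdot)=h(F_j,\cdot)+h(S_j,\cdot)$ near $u$. So $Y\cap W_R$ is old exactly when $j<k$.

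Put $\tau=-h(Y\cap W_R,u)$ and
\begin{equation}\label{eq:UJ}
U_K(t)=\prob(E_K,\ \tau>t),\quad J_K(t)=\prob(E_K,\ \tau\le t,\ Y\cap W_R\text{ is old}),\quad I_K=\int_\R\frac{dJ_K}{U_K}.
\end{equation}
These quantities are the same for both histories, and $U_K\ge Q_Y(W_R\cup L_R)>0$. Apply \eqref{eq:risk} to $T=-h(X^-\cap W_R,u)$ and $T'=-h(X^+\cap W_R,u)$, and let $t\to\infty$. This gives $e^{-I_K}=Q_{X^-}(W_R\cup L_R)/Q_{X^-}(K\cup L_R)$. Therefore
\begin{equation}\label{eq:inversion}
\exp(I_K-I_\emptyset)=\frac{Q_{X^-}(K\cup L_R)}{Q_{X^-}(L_R)} .
\end{equation}
By (A-4), the right--hand side tends to $Q_{X^-}(K)=\prod_{j<k}Q_{X_j}(K)$ as $R\to\infty$. These products thus agree for the two histories when $1\le k\le n$, and for $k=n+1$ the product is $Q_Y(K)$. Successive quotients give $Q_{X_j}=Q_{X'_j}$ for all $j$.
\end{proof}

Formula \eqref{eq:inversion} yields an estimator. Observe $Y$ in $W_N$. Replace each probability in \eqref{eq:UJ} by the volume fraction of the vectors $v\in W_{N-R-D}$ for which $Y-v$ belongs to the event. Call the results $\widehat U_K$, $\widehat J_K$ and $\widehat I_K$.

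\begin{cor}
Suppose that the growth sets are known and not polytopal, and that the nucleations have finite range of dependence. Fix $1\le k\le n$, a compact set $K$ and a sufficiently large $R$. Then
$$
\exp(\widehat I_K-\widehat I_\emptyset)\longrightarrow\prod_{j<k}Q_{X_j}(K)\qquad\text{a.s., as }N\to\infty .
$$
\end{cor}
\begin{proof}
For large $R$, the right--hand side of \eqref{eq:inversion} equals $Q_{X^-}(K)$. The picture has finite range, so it is ergodic. By the ergodic theorem, $\widehat U_K\to U_K$ and $\widehat J_K\to J_K$ a.s.\ at every rational point. These functions are monotone and constant on each side of a fixed bounded interval, and the limits are continuous. So the convergence is uniform. Since $U_K$ is bounded away from zero, $\widehat I_K\to I_K$. The same applies to $\widehat I_\emptyset$.
\end{proof}

Quotients of these estimators, together with the empirical version of $Q_Y$, estimate the hitting function of every generation consistently. They require exact observation of the boundary, and we make no claim about their efficiency.

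\section{Decompositions of a Boolean model}\label{sec:raikov}

The cause of a contact can no longer be read from the picture. What can be read is the number of grains that touch a sweeping hyperplane almost simultaneously, because for $d\ge2$ they touch it at different places. We apply Raikov's theorem to this number, first for bounded models.

\paragraph{Bounded models.}
Let $\Lambda_0$ be a stationary grain measure satisfying (i) or (ii), written as in \eqref{eq:stat}. Until the end of Proposition \ref{pro:bounded}, $\Lambda\le\Lambda_0$ is a measure carried by the subsets of a fixed bounded set; its total mass $\|\Lambda\|$ is finite. Let $Y_1,Y_2$ be any independent RaCS whose union is a Boolean model with grain measure $\Lambda$.

For finite signed measures on the compact sets, the empty set included, let $\mu*\mu'$ be the image of $\mu\otimes\mu'$ under union. Put
$$
e^{\mu}=\sum_{m\ge0}\frac{\mu^{*m}}{m!}\quad(\mu^{*0}=\delta_\emptyset),\qquad \widehat\mu(V)=\mu(Z\subseteq V)\quad\text{for closed }V .
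$$
The events $\{Z\subseteq V\}$ form a generating $\pi$--system, so $\widehat\mu$ determines $\mu$. Also $\widehat{\mu*\mu'}=\widehat\mu\,\widehat{\mu'}$. The Boolean model has law $e^{-\|\Lambda\|}e^\Lambda$. Let $\mu_i$ be the law of $Y_i$ divided by $\prob(Y_i=\emptyset)>0$. Since $\mu_i\ge\delta_\emptyset$,
\begin{equation}\label{eq:mu}
\mu_1*\mu_2=e^\Lambda,\qquad \mu_i\le e^\Lambda .
\end{equation}

Call a unit vector $u$ \emph{admissible} if $\gamma$--almost every $S$ has a unique point $p(S)$ that maximizes $\langle\cdot,u\rangle$. We call $p(S)$ its \emph{top point}. Support functions are differentiable almost everywhere, so almost every $u$ is admissible. Given such a $u$, write $h(Z)=h(Z,u)$ and $H_t=\{x:\langle x,u\rangle\le t\}$. By \eqref{eq:stat}, the top point has a bounded density under $\Lambda$. Hence, for $c>0$ and under $e^{c\Lambda}$, the grains almost everywhere have distinct heights, and a non--empty union has a unique top point with absolutely continuous distribution.

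\begin{pro}\label{pro:log}
There is a finite signed measure $\nu$ on the non--empty compact sets such that $\mu_1=e^\nu$, $\mu_2=e^{\Lambda-\nu}$ and $|\nu|\le e^{3\Lambda}$. For every admissible $u$ it is given by
\begin{equation}\label{eq:nu}
\nu(\cA)=\iint\one\big(Z\cup Z'\in\cA,\ h(Z')<h(Z)\big)\,\mu_1(dZ)\,\kappa(dZ'),\qquad \kappa=\mu_2*e^{-\Lambda}.
\end{equation}
\end{pro}
\begin{proof}
Define $\nu$ by \eqref{eq:nu}. By \eqref{eq:mu} we have $\widehat\kappa=1/\widehat\mu_1$ and $|\kappa|\le e^{2\Lambda}$, whence $|\nu|\le e^{3\Lambda}$. For closed $V$, the function $g(t)=\widehat\mu_1(V\cap H_t)$ increases continuously from $1$ to $\widehat\mu_1(V)$. Integrating first over $Z'$ gives $\widehat\nu(V)=\int dg/g=\log\widehat\mu_1(V)$. So $\nu$ does not depend on $u$, and both exponential formulas follow.
\end{proof}

We must prove that $0\le\nu\le\Lambda$. The main step is to prove it on a special class of events.

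\begin{pro}\label{pro:key}
Let $u$ be admissible, let $V\subseteq V'$ be closed sets, and let $s<t$. Then
\begin{equation}\label{eq:key}
0\le\nu(\cA)\le\Lambda(\cA)\qquad\text{for }\cA=\{Z\subseteq V',\ Z\not\subseteq V,\ s<h(Z)\le t\}.
\end{equation}
\end{pro}
\begin{proof}
Exchanging the factors replaces $\nu$ by $\Lambda-\nu$, so it suffices to prove the first inequality. Suppose that $\nu(\cA)=-\delta(t-s)$ with $\delta>0$. Cut $(s,t]$ into equal parts. Along a sequence $\eps\to0$ we find intervals $I=(r-\eps,r]$, with $r=r(\eps)$, such that
\begin{equation}\label{eq:contra}
\nu(Z\subseteq V',\,h(Z)\in I)\le\nu(Z\subseteq V,\,h(Z)\in I)-\delta\eps .
\end{equation}

\emph{Step 1: a count that depends only on the union.} Let $S^\eps=S\setminus H_{h(S)-\eps}$. By admissibility, $\diam S^\eps\to0$ for $\gamma$--almost every $S$. Put $\rho=\eps$ in case (i) and $\rho=\eps+\max_k\diam S_k^\eps$ in case (ii), the maximum being over the shapes of positive intensity. Then $\rho\to0$.

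For a compact $Z\subseteq H_r$, let $O(Z)$ be the open $\rho$--neighbourhood of $Z\setminus H_{r-\eps}$, and let $N(Z)$ be its number of connected components. Call a grain $C$ \emph{high} if $h(C)\in I$. A high grain has $N(C)=1$, by convexity in case (i) and by the choice of $\rho$ in case (ii). The high grains have $\Lambda$--mass at most $c\eps$. Here and below $c$ does not depend on $\eps$ or $r$.

Say that two high grains $C,C'$ \emph{collide} if $O(C)\cap O(C')\ne\emptyset$. Their top points are then within distance $2\rho+\diam C^\eps+\diam C'^{\eps}$. By \eqref{eq:stat}, the $\Lambda\otimes\Lambda$--mass of colliding pairs is at most
$$
c\,\eps^2\iint\min\big(1,\,2\rho+\diam S^\eps+\diam S'^{\eps}\big)^{d-1}\gamma(dS)\,\gamma(dS')=o(\eps^2).
$$
The last equality uses $d\ge2$.

Let $Z_1,Z_2\subseteq H_r$ be finite unions of grains, with $M$ high grains in all. Then
$$
N(Z_1\cup Z_2)\le N(Z_1)+N(Z_2)\le M,
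$$
with equalities if no two grains collide. For fixed $m\geq 0$, the events that each of these three numbers equals $m$ therefore agree, except when $M>m$, or when $M=m$ and there is a collision. The exceptional configurations have mass $o(\eps^m)$ under $e^\Lambda\otimes e^\Lambda$. The same holds for a single union under $e^\Lambda$.

\emph{Step 2: a convolution identity.} For $F\in\{V,V'\}$, put
$$
a^i_m(F)=\eps^{-m}\mu_i\big(Z\subseteq F\cap H_r,\ N(Z)=m\big),\qquad \ell(F)=\eps^{-1}\Lambda(C\subseteq F,\ h(C)\in I).
$$
By \eqref{eq:mu}, $a^i_0\ge1$ and $a^i_m\le e^{\|\Lambda\|}c^m/m!$. Moreover $a_0^1a_0^2=\exp\widehat\Lambda(F\cap H_{r-\eps})$. Step 1 and \eqref{eq:mu} give
$$
\sum_{j=0}^m a^1_ja^2_{m-j}=\eps^{-m}e^\Lambda\big(Z\subseteq F\cap H_r,\ N(Z)=m\big)+o(1)=a^1_0a^2_0\,\frac{\ell^m}{m!}+o(1).
$$

\emph{Step 3: the limit.} Pass to a subsequence along which all these numbers converge, and mark the limits with bars. After normalization, $(\bar a^1_m)_m$ and $(\bar a^2_m)_m$ are probability laws whose convolution is Poisson. By Raikov's theorem,
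$$
\bar a^1_m(F)=\bar a^1_0(F)\,\alpha(F)^m/m!\qquad\text{for some }\alpha(F)\ge0 .
$$
Since $V\subseteq V'$, we have $\bar a^1_m(V)\le\bar a^1_m(V')$ for every $m$. Letting $m\to\infty$ gives $\alpha(V)\le\alpha(V')$. On the other hand, $\widehat\nu=\log\widehat\mu_1$ gives
$$
\nu(Z\subseteq F,\,h(Z)\in I)=\log\sum_{m\ge0}\eps^m\frac{a^1_m(F)}{a^1_0(F)}=\eps\,\alpha(F)+o(\eps).
$$
This contradicts \eqref{eq:contra}.
\end{proof}

\begin{pro}\label{pro:bounded}
We have $0\le\nu\le\Lambda$. Hence $Y_1$ and $Y_2$ are Boolean models with grain measures $\nu$ and $\Lambda-\nu$.
\end{pro}
\begin{proof}
By symmetry, it suffices to prove that $\nu\ge0$.

\emph{Case (i).} We first show that $\nu$ is carried by convex sets. Let $O,O_1,O_2$ be open balls with rational centres and radii such that every segment from $\overline{O}_1$ to $O_2$ meets $O$. Let $s$ be rational, and let $u$ belong to a fixed countable dense set of admissible directions. Put
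$$
E=(H_s\cup\overline O_1)\setminus O,\qquad \cN=\{Z\subseteq E,\ Z\cap O_2\ne\emptyset,\ h(Z)>s\}.
$$
A member of $\cN$ meets $\overline O_1$ and $O_2$ but not $O$. So it is not convex, and $\Lambda(\cN)=0$. For closed $F$, apply \eqref{eq:key} with $V'=E\cap F$, $V=V'\setminus O_2$ and $t$ large. This gives $\nu(\cN\cap\{Z\subseteq F\})=0$. As $F$ is arbitrary, $|\nu|(\cN)=0$.

The countably many classes $\cN$ cover all non--convex compact sets $Z$. Indeed, the points about which $Z$ is star--shaped form a closed convex subset of $Z$. By Straszewicz's theorem, $\conv Z$ is the closed convex hull of its exposed points (see \cite{Sch}). So there are an exposed point $p\in Z$, a point $z\in Z$, and a point $w\notin Z$ on the segment between them. Choose $O\ni w$ disjoint from $Z$, and then small balls $O_1\ni p$ and $O_2\ni z$. For $u$ close to a direction that exposes $p$, there is a rational $s$ with $h(Z\setminus O_1,u)<s<\langle p,u\rangle$. Then $Z\in\cN$.

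Now use \eqref{eq:nu}, recalling that $\mu_1\otimes|\kappa|\le e^\Lambda\otimes e^{2\Lambda}$. In almost every finite family of grains the heights are distinct, so the highest grain is not in the convex hull of the others. By Proposition \ref{pro:generic} and Fubini's theorem, the union is almost everywhere either non--convex or equal to its highest grain. Hence, up to a null set,
$$
\{Z\cup Z'\text{ convex},\ h(Z')<h(Z)\}=\{Z\text{ convex},\ Z\ne\emptyset,\ Z'\subseteq Z\}.
$$
For every Borel family $\cA$ of non--empty convex sets we obtain
$$
\nu(\cA)=\int_{\cA}\widehat\kappa(Z)\,\mu_1(dZ)=\int_\cA\frac{\mu_1(dZ)}{\widehat\mu_1(Z)}\ge0 .
$$

\emph{Case (ii).} We may assume that all $S_k$ have positive intensity and that no two are translates. Fix an admissible $u$ and put $A_k=S_k-p(S_k)$. If $S_{k-1}=S_k+M$, then $p(S_{k-1})-p(S_k)\in M$. Hence
$$
A_0\supsetneq A_1\supsetneq\dots\supsetneq A_n\supsetneq A_{n+1}:=\emptyset .
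$$

We first localize \eqref{eq:key} in the top point. Let $\pi$ be the projection onto $u^\perp$, and let $P\subset u^\perp$ be a closed box. Take a partition $s=t_0<\dots<t_m=t$. Apply \eqref{eq:key} on $(t_{j-1},t_j]$, with both $V$ and $V'$ intersected with $H_{t_{j-1}}\cup\pi^{-1}(P)$, and sum over $j$. For $Z$ with $h(Z)\in(t_{j-1},t_j]$, the added constraint is $\pi(Z\setminus H_{t_{j-1}})\subseteq P$. Suppose that $Z$ has a unique top point and that $\pi p(Z)\notin\partial P$, which is true $(|\nu|+\Lambda)$--almost everywhere. For small mesh the constraint is then equivalent to $\pi p(Z)\in P$. By dominated convergence,
\begin{equation}\label{eq:local}
0\le\nu\big(Z\subseteq V',\,Z\not\subseteq V,\,p(Z)\in E\big)\le\Lambda\big(Z\subseteq V',\,Z\not\subseteq V,\,p(Z)\in E\big)
\end{equation}
for $E=P\times(s,t]$, and hence for all Borel sets $E$.

Disintegrate according to the top point: $\nu=\int\nu_p\,dp$ and $\Lambda=\int\Lambda_p\,dp$, where $\Lambda_p$ is carried by the sets $p+A_k$. By \eqref{eq:local}, for almost every $p$,
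\begin{equation}\label{eq:fibre}
0\le\widehat\nu_p(V')-\widehat\nu_p(V)\le\widehat\Lambda_p(V')-\widehat\Lambda_p(V)
\end{equation}
for all pairs $V\subseteq V'$ of complements of finite unions of rational open balls. Decreasing limits extend \eqref{eq:fibre} to all closed $V\subseteq V'$.

Given a closed $V$, let $V^*$ be the largest of the sets $p+A_k$, $0\le k\le n+1$, that it contains. Then $\widehat\Lambda_p(V)=\widehat\Lambda_p(V^*)$, so $\widehat\nu_p(V)=\widehat\nu_p(V^*)$ by \eqref{eq:fibre}. Therefore
$$
\nu_p=\sum_{k=0}^n\big(\widehat\nu_p(p+A_k)-\widehat\nu_p(p+A_{k+1})\big)\,\delta_{p+A_k},
$$
since both sides have the same transform. The coefficients are non--negative by \eqref{eq:fibre}.
\end{proof}

\paragraph{Stationary models.}
Conditioning on a vacant frame reduces the stationary problem to the bounded one. The factors are not known to be mixing, so the conditioning cannot be removed as in Section \ref{sec:ident}. Instead we use the fact that its logarithmic cost is only of surface order.

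\begin{proof}[Proof of Theorem \ref{teo:raikov}]
The ``if'' part is the superposition of Poisson processes. Conversely, write $\psi=\psi_Y$ and $\psi_i=\psi_{Y_i}$, so that $\psi_1+\psi_2=\psi$. By Remark \ref{oss:facts}(1), it suffices to prove that $\psi_1$ and $\psi_2$ are completely alternating. Their measures then add up to $\Lambda$ by uniqueness.

Use the frames \eqref{eq:frame}, with $D=1$ in case (i) and $D>\diam S_0$ in case (ii). Given that both factors miss $L_R$, the sets $Y_i\cap W_R$ are independent. Their union is a Boolean model whose grain measure $\Lambda^R$ is the restriction of $\Lambda$ to the grains in the interior of $W_R$. By Proposition \ref{pro:bounded}, there are measures with $\nu^R_1+\nu^R_2=\Lambda^R$ such that
$$
g_i^R(K):=\psi_i(K\cup L_R)-\psi_i(L_R)=\nu^R_i(C\cap K\ne\emptyset)\qquad\text{for compact }K\subseteq W_R .
$$
Both $\psi_1$ and $\psi_2$ are increasing, so $\psi_i(K\cup L_R)-\psi_i(K)\le\psi(K\cup L_R)-\psi(K)\le\psi(L_R)$. Covering $L_R$ by unit cubes, we conclude that
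\begin{equation}\label{eq:surface}
\psi_i(K)\ge g^R_i(K)-\psi(L_R),\qquad \psi(L_R)=O(R^{d-1}).
\end{equation}

Fix a non--empty compact $K$ and $\delta>0$. Take $M$ so large that the grains that meet $K$ and have diameter at least $M-\diam K$ have $\Lambda$--mass at most $\delta$. For large $R$, put
$$
T=\{v\in M\Z^d\cap W_{R/2}:\ g^R_i(K+v)>\psi_i(K)+2\delta\}.
$$
We claim that $|T|=O(R^{d-1})$. A grain of diameter less than $M-\diam K$ meets at most one of the sets $K+v$. Hence $g_i^R(K+J)\ge|J|(\psi_i(K)+\delta)$ for every $J\subseteq T$. With $q=Q_{Y_i}(K)>0$, \eqref{eq:surface} gives
$$
Q_{Y_i}(K+J)\le e^{\psi(L_R)}(qe^{-\delta})^{|J|}.
$$
Let $N$ be the number of $v\in T$ for which $Y_i$ misses $K+v$. By stationarity of $Y_i$, $\expec N=q|T|$. For $z>0$, Jensen's inequality yields
$$
(1+z)^{q|T|}\le\expec(1+z)^N=\sum_{J\subseteq T}z^{|J|}Q_{Y_i}(K+J)\le\exp\big(\psi(L_R)+zqe^{-\delta}|T|\big).
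$$
Choose $z$ so small that $\log(1+z)>ze^{-\delta}$. Then $|T|$ is at most a constant times $\psi(L_R)$, which proves the claim.

Now take finitely many compact sets $K$ and a common $M$. The set $M\Z^d\cap W_{R/2}$ has of the order of $R^d$ points. So for large $R$ it contains a point $v$ with $g^R_i(K+v)\le\psi_i(K)+2\delta$ for both $i$ and all these $K$. For large $R$ we also have
$$
g_1^R(K+v)+g_2^R(K+v)=\Lambda^R\big(C\cap(K+v)\neq\emptyset\big)\ge\psi(K)-\delta ,
$$
uniformly in $v\in W_{R/2}$. Hence $|g^R_i(K+v)-\psi_i(K)|\le3\delta$. The functions $g^R_i(\cdot+v)$ satisfy the alternation inequalities, each of which involves only finitely many sets. Letting $\delta\to0$ shows that $\psi_i$ satisfies them too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}(c)]
The first picture is a Boolean model with grain measure $\sum_k\Lambda_k$, where $\Lambda_k\ne0$ is carried by the translates of $S_k$. Condition (ii) holds. Apply Theorem \ref{teo:raikov} to $X'_j$ and the union of the other generations of the second history. Each $X'_j$ is then a Boolean model with a grain measure $\Lambda'_j\ne0$, and $\sum_j\Lambda'_j=\sum_k\Lambda_k$.

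Suppose that $\Lambda'_j$ charges the translates of $S_k$, and let $r>\diam S'_j$. With positive probability, $X'_j$ contains an $r$--isolated copy of $S_k$. On that event $x+S_k=F+S'_j$ for some $x$ and some finite $F\subseteq B'_j$. Since $h(F,\cdot)=\langle x,\cdot\rangle+h(S_k,\cdot)-h(S'_j,\cdot)$, the polytope $\conv F$ is deterministic up to translation. If it had two vertices, their difference would violate (A-5). So $F$ is a point, and $S_k$ is a translate of $S'_j$.

No two of the $S_k$ are translates, and the same is true of the $S'_j$. Hence each $\Lambda'_j$ charges exactly one shape, and each shape is charged by exactly one $\Lambda'_j$. Both lists of shapes are strictly decreasing under inclusion up to translation. So $n=n'$, $S'_k$ is a translate of $S_k$, and $\Lambda'_k=\Lambda_k$.
\end{proof}

\paragraph{Limits of the decomposition theorem.}
Both examples below use the same construction. Let $\Lambda=\sum_j\Lambda_j$ and $\Delta=\sum_j\Delta_j\neq0$ be mutually singular stationary grain measures, split into finite measures. Suppose that every $e^{\Lambda_j-\Delta_j}$ is non--negative. Normalize these measures, and let $Y_1$ be the union of independent sets with the resulting laws. The union is locally finite by the Borel--Cantelli lemma, and
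$$
\psi_{Y_1}(K)=(\Lambda-\Delta)(C\cap K\ne\emptyset).
$$
So $Y_1$ is stationary and, by the uniqueness in Remark \ref{oss:facts}(1), it is not a Boolean model. Yet its union with an independent Boolean model of grain measure $\Delta$ is a Boolean model of grain measure $\Lambda$.

\begin{es}[Convex grains on the line]\label{es:line}
Let $d=1$, $I_j=[\frac j4,\frac{j+1}4]$ and $J_j=[\frac{j+2}4,\frac{j+4}4]$ for $j\in\Z$. Let $\Lambda_j$ be the image of Lebesgue measure on $I_j\cup J_j$ under $x\mapsto[x,x+1]$. Then $\Lambda$ describes unit intervals with intensity $3$. Let $\Delta_j$ be the image of $\frac12\,dx\,dy$ on $\{x\in I_j,\ \frac12\le y-x\le\frac34\}$ under $(x,y)\mapsto[x,y+1]$.

In the series for $e^{\Lambda_j-\Delta_j}$, the terms that use only unit intervals from $I_j$, or only unit intervals from $J_j$, are non--negative. The remainder is carried by the intervals $[x,y+1]$ with $x\in I_j$ and $y\in J_j$. Put $a=\frac{j+1}4-x\in[0,\frac14]$ and $b=y-\frac{j+2}4\in[0,\frac12]$. The remainder gives the subsets of $[x,y+1]$ the mass
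$$
e^{a+b-m(a,b)}-e^a-e^b+1,\qquad m(a,b)=\int_0^a\!\!\int_0^b w,
$$
where $0\le w\le\frac12$ is the density of $\Delta_j$. Its density in $(a,b)$ is $[(1-\partial_am)(1-\partial_bm)-w]\,e^{a+b-m}$. The bracket is at least $\frac34\cdot\frac78-\frac12>0$. Hence Theorem \ref{teo:raikov} fails for $d=1$.
\end{es}

\begin{es}[Three connected shapes, $d\ge2$]
Let $S$ and $P$ be the closed balls of radii $10$ and $5$ about the origin. Let $S_\pm$ be $S$ with the open unit ball about $\pm2e_1$ removed. Tile the space by cubes $I_j$ of diameter $1$ and volume $v$. Let $\Lambda_j$ place each of $S_+$, $S_-$ and $P$ at the points of $I_j$ with intensity $1$. Let $\Delta_j$ place $S$ there with intensity $\eta=\min(1,2-2e^{-v})$.

Expand $e^{\Lambda_j-\Delta_j}$, and group the terms by the positions $x_1,\dots,x_m\in I_j$ of the grains other than $P$. The group $m=0$ is non--negative. For $m\ge1$ the total weight of a group is $e^v(2-\eta)^m$. Two of its terms, each of weight $1$, use only $S_+$ or only $S_-$ and no copy of $P$. In every other term all holes are covered, so the union is $\bigcup_i(x_i+S)$. These terms have total weight $e^v(2-\eta)^m-2\ge0$. Hence Theorem \ref{teo:raikov} fails for the shapes $S_+,S_-,P$.
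\end{es}

Stationarity of the factors was used only to remove the frame. We do not know whether Theorem \ref{teo:raikov} holds without it.

\end{document}
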